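# Narrow Transformers as Universal Learners: In-Context Selection Among All Wider Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained transformer has a fixed number of weights, yet it must learn from prompts of any length. Known constructions pay in width for each additional algorithm and each additional order of smoothness. We ask whether this cost is inherent, and show that it is not. For each input dimension, head dimension and depth $L$, we construct one softmax transformer $U$ with $O(L)$ layers that keeps pace with *all* depth-$L$ transformers, however wide, that have rational weights and whose examples do not attend to the query. For each such $T$ there is a constant $C$ such that, on every distribution, the excess risk of $U$ from $N$ examples is at most six times that of $T$ from $N/C$ examples, plus $O(1/N)$. The model $U$ makes one forward pass and receives neither extra tokens nor a description of $T$.

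The construction starts from the post-ICL validation mechanism of Bai, Chen, Wang, Xiong and Mei, and spreads an unbounded family of candidates along the sequence. As an application, one transformer with $O(1)$ layers and width $O(d)$ attains the minimax rate $N^{-2s/(2s+d)}$ on every bounded Besov class with $s>d(1/q-1/2)_+$. It loses no logarithmic factor, needs no upper bound on $s$, and does not know the design density. We also prove that any fixed-depth model with this property must use numbers that grow polynomially in $N$. In particular, scaling attention logits by $\log N$ gives only logarithmic rates.

## 1 Introduction

In in-context learning (ICL), a transformer with frozen weights reads labeled examples and predicts the label of a query. Prior-data fitted networks [20] use this ability for general-purpose regression, and are applied to samples larger than any seen in pretraining. A frozen network is then an estimator, and we can ask how fast its risk decreases with the sample size.

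Nagler [21] began this study and identified a basic obstacle. A frozen network may choose among the sub-models it contains, but it cannot add new ones as data accumulate. The same obstacle appears in the constructive theory. Bai et al. [2] showed that a transformer can run $K$ algorithms on part of the prompt and choose among them on the rest, using embedding dimension $\Theta(Kd)$. The minimax construction of Ching et al. [6] needs embedding dimension of order $\binom{d+p}{p}$ to exploit $p$ derivatives. These results suggest a hierarchy in which wider models keep reaching rates that no single model can match. We therefore ask:

> *Can one transformer of fixed size learn in context as fast as all wider transformers at once?*

We show that it can, for any given depth and head dimension of the competitors, at the price of a constant factor in depth. The key idea is the in-context algorithm selection of [2], with the candidates stored differently. We give each candidate a share of the *tokens* in place of a share of the coordinates. A token's position determines which transformer it helps to run, including that transformer's weights. Longer prompts then bring more candidates into play while the model stays the same.

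**Summary of contributions and paper outline**

- We construct a universal in-context learner and prove a distribution-free oracle inequality against transformers of every width (Section 3).
- Candidates with different shares of the sequence can afford different amounts of validation data. We compare them by a penalized tournament, which costs $O(1/N)$ in risk (Section 3.1).
- We deduce that one transformer is minimax optimal over the Besov scale, including spatially inhomogeneous classes, in any given dimension (Section 4).
- We prove a lower bound showing that polynomially large numbers are necessary at fixed depth (Section 4.1).
- We show that $N^{2s/(2s+d)}\log N$ pretraining sequences suffice for the minimax rate (Section 5).

**Scope.** These are existence results in exact arithmetic. The constant attached to a competitor is exponential in a polynomial of its width and of the numerators and denominators of its weights. The theorem thus concerns rates, and does not say that width is useless at practical sample sizes.

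### 1.1 Related work

**Nonparametric in-context learning.** Kim et al. [13] obtain nearly minimax rates on Besov classes with $q\ge2$ using polynomially many parameters. Ching et al. [6] obtain the Hölder rate with $\Theta(\log N)$ parameters for a given smoothness, and Seo and Kim [25] study adaptation to local geometry. Ma et al. [18] prove adaptation to smoothness through approximate Bayesian prediction. The closest result to our application is by Anato et al. [1]. For $d=1$, Gaussian noise and a design density encoded in the weights, they reach $(\log N/N)^{2s/(2s+1)}$ on Besov classes that include $q<2$. Their model has $\Theta(\log N)$ heads and about $N^{3/2}$ hidden units. For bounded labels, we remove the logarithm, the restriction on $d$, the knowledge of the design and the growth of the model.

**Universal transformers.** Looped transformers can execute a program written in the input [9]. Polynomially padded transformers can simulate uniform threshold circuits [19]. Liu et al. [17] construct a fixed transformer that simulates any member of a prescribed class when the input embedding encodes that member. Our model has no loops or padding, is not told the target, and handles targets of unbounded width.

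**Techniques.** Selection by a train-validation split inside the forward pass is due to [2]. Giving every program a fixed share of a resource is Levin's universal search [16], which Goldreich and Ron [10] applied to learning. Our tournament follows estimation by pairwise tests [5], with a penalized criterion of the form used in [3]. Our programs are in the spirit of RASP [28], and use quadratic scores for addressing as in [4]. Weights are coded by Gödel's $\beta$-function. Obtaining monomials from finite differences of an activation is classical [15]. The base estimator in Section 4 combines local polynomials [27] with scale-dependent thresholds [7, 8, 14].

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max\{t,0\}$, and let $\mathrm{clip}$ be the projection onto $[-1,1]$.

### 2.1 Transformers

A transformer acts on tokens $h_1,\dots,h_n\in\mathbb R^D$. Token $i$ sees a set of tokens $\mathcal V_i\subseteq[n]$.

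**Definition 1 (Attention layer).** A layer with $H$ heads and head dimension $r$ has matrices $Q_m,K_m\in\mathbb R^{r\times D}$ and $V_m\in\mathbb R^{D\times D}$, and maps
$$h_i\mapsto h_i+\sum_{m=1}^H\sum_{j\in\mathcal V_i}\operatorname{softmax}_{j\in\mathcal V_i}\big(\langle Q_mh_i,K_mh_j\rangle\big)\,V_mh_j .$$

**Definition 2 (MLP layer).** A layer with hidden dimension $D'$ has matrices $W_1,W_2,W_3^\top\in\mathbb R^{D'\times D}$, and maps $h_i\mapsto h_i+W_3\big(\sigma(W_1h_i)\odot W_2h_i\big)$.

This is the gated ReLU layer of [26]. Since our tokens have a constant coordinate, it includes the ordinary ReLU layer.

**Definition 3 (Transformer).** An $L$-layer transformer applies an attention layer and then an MLP layer, $L$ times. Its *width* is $\max\{D,H,D'\}$.

### 2.2 In-context learning

Let $P$ be a distribution on $[0,1]^d\times[-1,1]$, with $f_P(x)=\mathbb E[y\mid x]$. The excess risk of a predictor $g$ is $\mathcal E(g)=\mathbb E\,(g(x)-f_P(x))^2$.

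A prompt consists of $N$ independent examples from $P$, followed by $k\ge1$ copies of a query $x_{N+1}$:
$$h_i=[x_i;\,y_i;\,i;\,1;\,1;\,\mathbf 0]\quad(i\in[N]),\qquad h_{N+j}=[x_{N+1};\,0;\,N+j;\,0;\,1;\,\mathbf 0]\quad(j\in[k]).$$
After the label come the position, an example flag and a constant. An integer position also appears in the decoder format of [2]. The extra copies of the query serve as pause tokens [11].

The prediction is coordinate $d+1$ of the last output token, clipped. We write $R_{N,k}(T;P)$ for the expected excess risk of a transformer $T$, and $R_N=R_{N,1}$.

In an *encoder*, every token sees all tokens. In a *prefix transformer*, examples see only examples, while query tokens see everything. Hiding the query from the examples is standard in prior-data fitted networks. Let $\mathcal T(d,L,r)$ be the set of prefix transformers with rational weights, at most $L$ layers, head dimension at most $r$, and **arbitrary width**.

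## 3 A universal in-context learner

**Theorem 4 (One transformer competes with all widths).** For all $d,L,r\ge1$ there is an encoder $U$ with rational weights, $O(L)$ layers, width $O(d+Lr)$ and head dimension $r+O(1)$ with the following property. For every $T\in\mathcal T(d,L,r)$ there are constants $C_T,C_T'$ such that, for every $P$, every $k\ge1$ and every $N\ge C_T$,
$$R_N(U;P)\le 6\,R_{\lfloor N/C_T\rfloor,\,k}(T;P)+\frac{C_T'\,k^{12}}{N}.$$

The proof is in Appendix B. The model $U$ uses a single query token. The competitor may use the best $k$ for the given $P$ and $N$, so $k$ also acts as a tuning parameter.

**Corollary 5 (Transfer of rates).** Let $\mathcal P$ be any family of distributions and let $0<\gamma\le1$. If some $T\in\mathcal T(d,L,r)$ has $\sup_{P\in\mathcal P}R_N(T;P)=O(N^{-\gamma})$, then so does $U$.

For example, suppose $f_P$ is a ReLU network with rational weights and at most $L$ hidden layers. Some $T$ computes it exactly, so $R_N(U;P)=O(1/N)$, even if that network is far larger than $U$.

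### 3.1 Mechanism: Validation along the sequence

**Candidates.** A *code* is a triple $c=(D,u,v)$ of positive integers with $D\ge\max\{d+4,r\}$. It describes an $L$-layer prefix transformer $T_c$ with head dimension $r$, whose embedding dimension, head count and hidden dimension all equal $D$. Number the six kinds of matrices in the $L$ layers by $\tau\in[6L]$. Entry $(a,b)$ of the matrix of kind $\tau$ in head $m$, with $m=1$ for MLP matrices, is
$$\frac{\big(u\bmod(1+\iota v)\big)-D^2}{D},\qquad \iota=\tau D^3+mD^2+aD+b.\tag{1}$$
Every member of $\mathcal T(d,L,r)$ makes the same predictions as some $T_c$ (Lemma B.1).

A *candidate* is a pair $\theta=(c,k)$. With $\varphi(a)=a(a+1)$, put
$$C_c=12\,\varphi(D)^4\varphi(u)\varphi(v),\qquad w_\theta=C_ck^4,\qquad n_\theta=\lfloor N/w_\theta^2\rfloor .$$
Call $\theta$ *active* if $n_\theta\ge1$. Let $g_\theta$ be the predictor that $T_c$ forms from the first $\lfloor N/C_c\rfloor$ examples, using $k$ query tokens. We will evaluate it at the query and at the last $n_\theta$ examples.

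**Tournament.** A validation set shared by all active candidates could contain a single example. We therefore compare candidates in pairs. For active $\theta,\theta'$, let $\widehat\Delta(\theta,\theta')$ be the mean of $(g_\theta(x_i)-y_i)^2-(g_{\theta'}(x_i)-y_i)^2$ over the last $\min\{n_\theta,n_{\theta'}\}$ examples. With $\mathrm{pen}(\theta)=128w_\theta^3$, define
$$S(\theta,\theta')=N\widehat\Delta(\theta,\theta')+\mathrm{pen}(\theta)-\mathrm{pen}(\theta'),\qquad S^*(\theta)=\max_{\theta'\text{ active}}S(\theta,\theta').$$

**Proposition 6 (Implementation).** There is an encoder $U$ of the size stated in Theorem 4 with the following property. Whenever some candidate is active, its prediction is within $O(1/N)$ of $\widehat g(x_{N+1})$, where $\widehat g=\sum_\theta\lambda_\theta g_\theta$. Here $\lambda$ is a probability vector on the active candidates that depends only on the examples and satisfies
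$$\sum_\theta\lambda_\theta S^*(\theta)\le\min_\theta S^*(\theta)+2.\tag{2}$$
The implied constant depends only on $d,L,r$.

**Proposition 7 (Oracle inequality).** For any such $\widehat g$ and every active $\theta$,
$$\mathbb E\,\mathcal E(\widehat g)\le6\,\mathbb E\,\mathcal E(g_\theta)+\frac{8\,\mathrm{pen}(\theta)+12}{N}.$$

## 4 Minimax in-context learning over the Besov scale

Let $s>0$, $q\in[1,\infty]$, $R\ge1$ and $p=\lfloor s\rfloor$. Let $\mathcal P(s,q,R)$ consist of the distributions with two properties. First, $x$ has a density with values in $[1/R,R]$. Second, for each $h\in(0,1]$ there is $g\in C^{p+1}([0,1]^d)$ with
$$\|f_P-g\|_q+h^{p+1}\sum_{|a|=p+1}\|\partial^ag\|_q\le Rh^s.\tag{3}$$
Condition (3) is the $K$-functional description of the Besov space $B^s_{q,\infty}$ [12]. It covers Hölder and Sobolev balls, and for small $q$ and $s$ it allows discontinuities.

**Proposition 8 (Base learners of bounded depth).** There is an absolute constant $L_0$ such that the following holds. For every $s>d(1/q-1/2)_+$ there is $T\in\mathcal T(d,L_0,d+2)$ such that, for every $R$, as $M\to\infty$ with $k=\lfloor\ln M/(2s+d)\rfloor$,
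$$\sup_{P\in\mathcal P(s,q,R)}R_{M,k}(T;P)=O\big(M^{-2s/(2s+d)}\big).$$

The proof is in Appendix C. The width of these learners is unbounded as $s$ grows, so no finite list of them covers the scale. Their depth and head dimension stay fixed, which is all that Theorem 4 requires. Let $U_*$ be the universal learner for $\mathcal T(d,L_0,d+2)$.

**Theorem 9 (Simultaneous minimax optimality).** The transformer $U_*$ has $O(1)$ layers and width $O(d)$. For all $q\in[1,\infty]$, $s>d(1/q-1/2)_+$, $R\ge1$ and $N\ge1$,
$$\sup_{P\in\mathcal P(s,q,R)}R_N(U_*;P)\le C(d,s,q,R)\,N^{-2s/(2s+d)}.$$

*Proof.* Apply Theorem 4 to the learner of Proposition 8, with $M=\lfloor N/C_T\rfloor$. The remainder is $O(\ln^{12}N/N)$, which is of smaller order than the claimed bound. Small $N$ are absorbed into the constant, since every risk is at most $4$. ∎

This is the minimax order, already for the Hölder balls contained in these classes [27, 29]. The same $U_*$ also discards irrelevant variables. If $f_P$ depends on an unknown set of $d'$ coordinates and satisfies the assumptions there, a base learner that reads only those coordinates gives the rate $N^{-2s/(2s+d')}$.

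### 4.1 Large numbers are necessary

The only unbounded input of $U$ is the position. Some such input is unavoidable.

**Theorem 10 (Lower bound).** There is an absolute constant $C$ such that the following holds for all $N$ and $B\ge2$. Let $T$ be an $L$-layer transformer with any mask and any deterministic positional features. Suppose its width, head dimension, weights and positional features are at most $B$ in absolute value. Then
$$\sup_{P\in\mathcal P(s,q,R)}R_N(T;P)\ge c(s)\,B^{-2sC^L}.$$

The proof is in Appendix C.4. Both $T$ and $B$ may depend on $N$. A frozen model with bounded positional features therefore has worst-case risk bounded away from zero at every depth, which extends the one-layer analysis of [21]. Multiplying its logits by $\log N$, as in [22, 23], yields at best a power of $1/\log N$. At fixed depth, any polynomial rate requires $B\ge N^{\Omega(1)}$.

## 5 Analysis of pretraining

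The model $U_*$ needs no training, but earlier results are stated for empirical risk minimizers, so we give that form too. Let $\Theta$ contain the encoders with the architecture of $U_*$ and weights no larger in absolute value than its largest weight. Draw $n$ independent prompts, each with its own task $P\sim\pi$ and a labeled query. Let $\widehat T\in\Theta$ minimize the mean squared error on the query labels.

**Theorem 11 (Pretraining).** For $s,q,R$ as in Theorem 9, any prior $\pi$ on $\mathcal P(s,q,R)$, and $N,n\ge2$,
$$\mathbb E\,\mathbb E_{P\sim\pi}R_N(\widehat T;P)\le C(d,s,q,R)\Big(N^{-2s/(2s+d)}+\frac{\log(Nn)}{n}\Big).$$

The proof is in Appendix D. Thus $n\ge N^{2s/(2s+d)}\log N$ sequences suffice, with one architecture for all $s$. The corresponding budgets are $N^{2s/(2s+d)}\log^3N$ for Hölder classes in [6] and $N^{5/2}\log^5N$ for Besov classes in [1].

## 6 Conclusion

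In-context algorithm selection can range over infinitely many algorithms inside one finite model. Consequently, every polynomial rate up to $1/N$ that prefix transformers with rational weights attain at a given depth and head dimension is attained by a single narrow encoder. We do not know whether (1) the dependence on the head dimension can be removed, (2) competitors with arbitrary real weights or without the prefix mask can be included, or (3) gradient-based pretraining finds models that divide the sequence in this way.

## References

[1] T. Anato, M. Sakai, M. Imaizumi. Softmax transformers adaptively learn heterogeneous functions in in-context nonparametric regression. arXiv:2612.17155, 2026.

[2] Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. arXiv:2306.04637, 2023.

[3] Y. Baraud, L. Birgé. Rho-estimators revisited: General theory and applications. *Ann. Statist.*, 2018.

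[4] P. Barceló, A. Kozachinskiy, A. W. Lin, V. Podolskii. Logical languages accepted by transformer encoders with hard attention. *ICLR*, 2024.

[5] L. Birgé. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[6] M. Ching, I. Popescu, N. Smith, T. Ma, W. G. Underwood, R. J. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.

[7] B. Delyon, A. Juditsky. On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, 1996.

[8] D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.

[9] A. Giannou et al. Looped transformers as programmable computers. *ICML*, 2023.

[10] O. Goldreich, D. Ron. On universal learning algorithms. *Inform. Process. Lett.*, 1997.

[11] S. Goyal et al. Think before you speak: Training language models with pause tokens. *ICLR*, 2024.

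[12] H. Johnen, K. Scherer. On the equivalence of the K-functional and moduli of continuity and some applications. In *Constructive Theory of Functions of Several Variables*, 1977.

[13] J. Kim, T. Nakamaki, T. Suzuki. Transformers are minimax optimal nonparametric in-context learners. *NeurIPS*, 2024.

[14] O. Lepski, E. Mammen, V. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.*, 1997.

[15] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

[16] L. Levin. Universal sequential search problems. *Probl. Inf. Transm.*, 1973.

[17] J. Liu, A. Andoni, D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.

[18] T. Ma, T. Wang, R. J. Samworth. Provable test-time adaptivity and distributional robustness of in-context learning. Preprint, 2025.

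[19] W. Merrill, A. Sabharwal. Exact expressive power of transformers with padding. *NeurIPS*, 2025.

[20] S. Müller et al. Transformers can do Bayesian inference. *ICLR*, 2022.

[21] T. Nagler. Statistical foundations of prior-data fitted networks. *ICML*, 2023.

[22] K. Nakanishi. Scalable-softmax is superior for attention. Preprint, 2025.

[23] J. Qu, D. Holzmüller, G. Varoquaux, M. Le Morvan. TabICLv2: A better, faster, scalable, and open tabular foundation model. arXiv:2602.11139, 2026.

[24] H. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 1970.

[25] J. Seo, J. Kim. Nonparametric in-context learning under growing geometric complexity. arXiv:2609.31458, 2026.

[26] N. Shazeer. GLU variants improve transformer. Preprint, 2020.

[27] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

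[28] G. Weiss, Y. Goldberg, E. Yahav. Thinking like transformers. *ICML*, 2021.

[29] Y. Yang. Minimax nonparametric classification, Part I: Rates of convergence. *IEEE Trans. Inform. Theory*, 1999.

## A Technical tools

### A.1 Lipschitz bounds

**Lemma A.1.** There is an absolute constant $C$ with the following property. Suppose the dimensions, weights and input entries of an $L$-layer transformer are at most $B\ge2$ in absolute value. Then every activation is at most $B^{C^L}$ in absolute value, and is $B^{C^L}$-Lipschitz in the inputs and weights for the entrywise maximum norm. The bounds do not depend on the number of tokens.

*Proof.* A layer is a bounded-depth composition of sums of at most $B$ terms, products of two numbers, ReLUs, and averages $\sum_j\operatorname{softmax}(z)_jv_j$. Such an average is bounded by $\|v\|_\infty$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the average changes by at most $\|v-v'\|_\infty+2\|v\|_\infty\|z-z'\|_\infty$. One layer thus has output bound and Lipschitz constant $B^{O(1)}$. Iterate $L$ times. ∎

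### A.2 Programs

A *program* is a fixed sequence of steps. Each token holds real registers, initially its input coordinates. In one step, all tokens execute the same finite list of instructions in parallel and write the results to fresh registers. There are two kinds of instructions.

- *Arithmetic:* a rational linear combination of registers, the ReLU of a register, or the product of two registers.
- *Lookup:* given register vectors $\mathbf a,\mathbf b,\mathbf q,\mathbf k$ and a register $v$, token $i$ obtains
$$\sum_{j\in J_i}\operatorname{softmax}_{j\in J_i}\big(\langle\mathbf q_i,\mathbf k_j\rangle\big)v_j,\qquad J_i=\operatorname*{argmax}_{j\in\mathcal V_i}\,\langle\mathbf a_i,\mathbf b_j\rangle .$$
The vectors $\mathbf a,\mathbf b$ must be integral at every token on every input. We call $\langle\mathbf a_i,\mathbf b_j\rangle$ the *integer score* and $\langle\mathbf q_i,\mathbf k_j\rangle$ the *logit*.

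**Lemma A.2 (Compilation).** A program with $\ell$ steps and $\omega$ registers is implemented, with uniform error $O(1/N)$ on prompts with $k\le N$, by a transformer with the same mask and rational weights. It has $O(\ell)$ layers, width $O(\omega+\ell+\omega')$, and head dimension $\max(\dim\mathbf a+\dim\mathbf q)$. Here $\omega'$ is the sum of $\dim\mathbf a$ over all lookups. Only the constant in the error depends on the program.

*Proof.* MLP layers perform arithmetic exactly, since $z=\sigma(1)z$, $\sigma(z)=\sigma(z)\cdot1$ and $zz'=\sigma(z)z'-\sigma(-z)z'$.

Inputs are at most $2N$, and a step at most squares this bound, up to a constant factor. So all registers and logits of the program are $O(N^{2^\ell})$. One uniform attention head gives each token twice the mean visible position, which exceeds $N$. Squaring it $\ell$ times and multiplying by a large integer gives $\Lambda_i\ge N+2\max|\text{logit}|$.

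Implement each lookup by a head with score $\langle\Lambda_i\mathbf a_i,\mathbf b_j\rangle+\langle\mathbf q_i,\mathbf k_j\rangle$. On exact inputs, the integer score outside $J_i$ is at least $1$ below its maximum. The total weight there is therefore at most $2Ne^{-N}$, and the relative weights inside $J_i$ are correct. By Lemma A.1, later layers amplify errors only polynomially. The total error is $\mathrm{poly}(N)e^{-N}=O(1/N)$. Finally, add the output register to coordinate $d+1$, which is zero in query tokens. ∎

Each of the following routines takes $O(1)$ steps.

**Comparisons and counts.** For integers, $\mathbf 1\{a\ge b\}=\sigma(a-b+1)-\sigma(a-b)$. Averaging positions over the examples gives $N$. Averaging them over all tokens gives $k$ to the query tokens.

**Addressing.** Let token $j$ have an integer address vector $z_j$ of bounded length and a flag marking it used or unused. The integer score $-\|z-z_j\|^2-\mathbf 1\{j\text{ unused}\}$ lets a token average over the used tokens with a requested address $z$, provided there is one. Expanding the square writes this score as an inner product of dimension $O(1)$.

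**Division.** Let $a\ge0$ and $b\ge1$ be integers. The quantity $|2a+1-b(2j+1)|$ is at most $b-1$ at $j=\lfloor a/b\rfloor$. At other integers it is at least $b+1$, and it increases strictly in both directions. Use its negative square as the integer score, which has dimension $2$ after dropping terms constant in $j$. The lookup returns the visible position nearest to $\lfloor a/b\rfloor$. Multiplying by $\mathbf 1\{a\ge b\}$ always gives an integer, and gives $\lfloor a/b\rfloor$ whenever the quotient is at most the number of visible tokens. This also yields $a\bmod b$.

### A.3 Concentration

**Lemma A.3.** Let $g,f,y$ be random variables in $[-1,1]$ with $\mathbb E[y\mid g,f]=f$. Put $\mu=\mathbb E(g-f)^2$, and let $\widehat\mu$ be the mean of $n$ independent copies of $Z=(g-y)^2-(f-y)^2$. Then $\mathrm{dev}=\max\{\mu/2-\widehat\mu,\ \widehat\mu-3\mu/2\}$ satisfies $\mathbb P(\mathrm{dev}>z)\le2e^{-nz/32}$ for all $z\ge0$.

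*Proof.* We have $\mathbb EZ=\mu$ and $|Z|\le4$. Also $\mathbb EZ^2\le16\mu$, because $Z=(g-f)(g+f-2y)$. From $e^t\le1+t+t^2$ on $[-1,1]$ we get $\mathbb Ee^{-Z/32}\le e^{-\mu/64}$ and $\mathbb Ee^{Z/32}\le e^{3\mu/64}$. Apply the Chernoff bound to each side. ∎

## B Proofs for Section 3

### B.1 Codes and labels

**Lemma B.1.** Every $T\in\mathcal T(d,L,r)$ makes the same predictions as some $T_c$.

*Proof.* Choose $D\ge\max\{d+4,r\}$ to be a multiple of all denominators in $T$ that exceeds its width and the absolute values of its weights. Pad $T$ with zeros to the dimensions of $T_c$. Each weight $W$ has its own index $\iota$, and (1) requires $u\bmod(1+\iota v)$ to equal the nonnegative integer $DW+D^2$.

Let $I$ be the largest index, and let $v>2D^2$ be a multiple of $I!$. The moduli $1+\iota v$ are pairwise coprime. Indeed, a prime dividing two of them does not divide $v$, so it divides $\iota-\iota'$, which in turn divides $v$. The Chinese remainder theorem now gives $u$. ∎

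**Lemma B.2 (Dividing the sequence).** On $n$ tokens, an encoder program with $O(1)$ steps and registers assigns each token a label $z\in\{1,2,\dots\}^8$ and a local index. The tokens with label $z$ have local indices $1,\dots,\ell_z$, where $\ell_z\ge\lfloor n/\prod_l\varphi(z_l)\rfloor$.

*Proof.* Consider a group of tokens indexed by $i\in[\ell]$, and give token $i$ the number $a=\lfloor\ell/i\rfloor$. The tokens receiving $a$ are those with $\lfloor\ell/(a+1)\rfloor<i\le\lfloor\ell/a\rfloor$. There are at least $\lfloor\ell/\varphi(a)\rfloor$ of them, since $\lfloor t+t'\rfloor-\lfloor t'\rfloor\ge\lfloor t\rfloor$. By division, each computes the size of this subgroup and its index within it. Start with all $n$ tokens and split eight times. ∎

### B.2 Proof of Proposition 6

We describe a program and then apply Lemma A.2. All addresses are computed from positions by integer arithmetic and division, so they are integral at unused tokens too. Used tokens never read intermediate results from unused ones.

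**Step 1: layout.** Write $M_c=\lfloor N/C_c\rfloor$. We simulate two kinds of tokens of $T_c$:

- $e=(c,0,0,i)$ with $i\in[M_c]$, which stands for example $i$;
- $e=(c,k,j,t)$ with $\theta=(c,k)$ active, $j\in[k]$ and $0\le t\le n_\theta$, which stands for copy $j$ of the query $x_{N+1-t}$.

Because of the prefix mask, one set of simulated examples serves all $k$ and $t$. Each $e$ is represented by $D^3$ actual tokens $(e,m,a,b)$, with $m,a,b\in[D]$.

Read the label from Lemma B.2 as $(D,u,v,m,a,b,k,j)$. Labels with $(k,j)=(1,2)$ hold the examples, with $i$ equal to the local index. Each such label has at least $M_c$ tokens, since $\varphi(1)\varphi(2)=12$. Labels with $j\le k$ hold the queries, with $t+1$ equal to the local index. Each such label has at least $\lfloor N/w_\theta\rfloor\ge n_\theta+1$ tokens, since $\varphi(k)\varphi(j)\le4k^4$. All tokens outside these ranges are marked unused.

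**Step 2: initialization.** We maintain the invariant that $(e,m,a,b)$ holds $h_e[b]$, coordinate $b$ of the simulated state. The token first fetches the required input by its position. It forms the $d+4$ input coordinates of $e$, using position $M_c+j$ for a query copy. It then selects coordinate $b$ by comparisons, taking zero if $b>d+4$. This uses $O(d)$ registers.

**Step 3: an attention layer.** By (1) and division, a token can compute $D$ times any specified weight of $T_c$. The quotient involved is at most $u\le N+1$.

Token $(e,m,a,b)$ multiplies $h_e[b]$ by $DV_m[a,b]$, and by $DQ_m[\rho,b]$ and $DK_m[\rho,b]$ for each $\rho\in[r]$. Averaging over $b$ gives it $(V_mh_e)[a]$, $Q_mh_e$ and $K_mh_e$.

Next it performs a lookup with logit $\langle Q_mh_e,K_mh_{e'}\rangle$ and value $(V_mh_{e'})[a]$. Writing $e=(c,k,j,t)$ for both kinds of simulated token, the integer score against $(e',m',a',b')$ is
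$$-\|(c,m,a,b)-(c',m',a',b')\|^2-k'\big[(k-k')^2+(t-t')^2\big]-\mathbf 1\{\text{unused}\}.$$
This is an inner product of dimension $O(1)$, and its maximum is zero. It vanishes at exactly one representative of each example of $T_c$, and, if $e$ is a query copy, of each copy of the same query. These are precisely the tokens visible to $e$. So the lookup returns coordinate $a$ of the output of head $m$.

Finally, $(e,m,a,b)$ averages this result over the tokens $(e,m',b,1)$ with $m'\in[D]$. It multiplies by $D$ and adds the product to $h_e[b]$.

**Step 4: an MLP layer.** Multiplying by $DW_1[a,b]$ and $DW_2[a,b]$ and averaging over $b$ gives the two factors of the hidden unit $\sigma((W_1h_e)[a])\,(W_2h_e)[a]$. Multiplying that unit by $DW_3[b,a]$ and averaging over $a$ gives the increment of $h_e[b]$.

Steps 3 and 4 preserve the invariant and use $O(1)$ program steps and $O(r)$ registers. After $L$ repetitions and clipping, token $((c,k,k,t),1,1,d+1)$ holds $g_\theta(x_{N+1-t})$.

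**Step 5: the tournament.** Now read the labels as pairs $(\theta,\theta')$, with new flags. We have
$$\varphi(D)\varphi(u)\varphi(v)\varphi(k)\le w_\theta.\tag{4}$$
So an active pair has at least $\lfloor N/(w_\theta w_{\theta'})\rfloor\ge\min\{n_\theta,n_{\theta'}\}$ tokens. For $t\le\min\{n_\theta,n_{\theta'}\}$, its $t$-th token fetches $y_{N+1-t}$ and the two predictions at $x_{N+1-t}$. Averaging the loss differences and adding the penalties gives $S(\theta,\theta')$. Keep the first token of each pair.

For at most $N+1$ numbers $z_l$, the average with weights proportional to $e^{Nz_l}$ is at least $\max_lz_l-\ln(N+1)/N\ge\max_lz_l-1$. A lookup over $\theta'$ with logit $NS(\theta,\theta')$ therefore gives a value $\widetilde S(\theta)\in[S^*(\theta)-1,S^*(\theta)]$.

The token kept for $(\theta,\theta)$ fetches $g_\theta(x_{N+1})$. The last token attends to these tokens with logit $-N\widetilde S(\theta)$. The same inequality shows that its weights $\lambda_\theta$ satisfy (2). They do not depend on $x_{N+1}$, since the simulations with $t\ge1$ never read it.

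The program has $O(L)$ steps, and $\omega+\omega'=O(d+Lr)$. Its lookups have dimension $r+O(1)$. Lemma A.2 completes the proof. ∎

### B.3 Proof of Proposition 7

All $g_\theta$ depend only on the first $\lfloor N/2\rfloor$ examples, and all validation examples come later. Condition on the first half.

For an ordered active pair, let $w=\max\{w_\theta,w_{\theta'}\}$. The pair uses $\lfloor N/w^2\rfloor\ge N/(2w^2)$ validation examples. Let $\mathrm{dev}_{\theta\theta'}$ be the deviation in Lemma A.3 for $g_\theta$ on these examples. Integrating the tail bound gives
$$\mathbb E\,(N\,\mathrm{dev}_{\theta\theta'}-64w^3)_+\le128w^2e^{-w}\le\frac1{w_\theta w_{\theta'}},$$
where the last step uses $w\ge768$. Let $\xi$ be the sum of these positive parts over all ordered pairs. By (4) and $\sum_a1/\varphi(a)=1$, we have $\sum_\theta1/w_\theta\le1$. Hence $\mathbb E\xi\le1$.

Put $E_\theta=N\mathcal E(g_\theta)$. Since $128w^3\le\mathrm{pen}(\theta)+\mathrm{pen}(\theta')$, every active pair satisfies
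$$S(\theta',\theta)\ge\tfrac12E_{\theta'}-\tfrac32E_\theta-2\,\mathrm{pen}(\theta)-2\xi.$$
Fix $\theta$ and write $A=\frac32E_\theta+2\,\mathrm{pen}(\theta)+2\xi$. The display gives $S^*(\theta')\ge\frac12E_{\theta'}-A$ for all $\theta'$. Since $S$ is antisymmetric, it also gives $S^*(\theta)\le A$. By Jensen's inequality and (2),
$$\tfrac12N\mathcal E(\widehat g)\le\sum_{\theta'}\lambda_{\theta'}\tfrac12E_{\theta'}\le\sum_{\theta'}\lambda_{\theta'}S^*(\theta')+A\le2A+2.$$
Taking expectations proves the claim. ∎

### B.4 Proof of Theorem 4

Choose $c$ by Lemma B.1, and set $C_T=C_c$ and $\theta=(c,k)$. If $\theta$ is inactive, then $N<w_\theta^2$, so $R_N(U;P)\le4\le4C_T^2k^8/N$.

If $\theta$ is active, then $\mathbb E\,\mathcal E(g_\theta)=R_{\lfloor N/C_T\rfloor,k}(T;P)$ and $\mathrm{pen}(\theta)=128C_T^3k^{12}$. Apply Propositions 6 and 7. The implementation error adds $O(1/N)$, since the squared error is $4$-Lipschitz on $[-1,1]$. ∎

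## C Proofs for Section 4

In C.1–C.3, programs use the prefix mask, and $M$ is the number of examples and is sufficiently large. Error constants may depend on $d,s,q,R$. Step counts are absolute. Unless stated otherwise, lookups use the example flag as integer score, so they range over the examples.

### C.1 Arithmetic at bounded depth

Let $\ell_M=\big\lfloor M^{-1}\sum_{i\le M}\lfloor M/i\rfloor\big\rfloor$. Two divisions and one average compute it. Comparison with the harmonic sum gives $\ln M-2\le\ell_M\le\ln M+1$.

**Lemma C.1.** Each of the following can be computed in an absolute number of steps, with lookups of dimension at most $3$.

(a) $e^z$ for $z\le4\ln M$, with error $O(M^{-4})$.

(b) Any fixed rational polynomial of bounded registers, with error $O(M^{-3})$.

(c) $\mathrm{clip}(A/\Delta)$ for $\Delta$ bounded below by a positive constant, with error $O(1/M)$. The output lies in $[-1,1]$ for all $A,\Delta$.

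The error constants may depend on the polynomial and on these bounds.

*Proof.* (a) Let $w=e^{z/8}\le\sqrt M$. The lookup with logit $(z/8)\mathbf 1\{i=1\}$ and value $\mathbf 1\{i=1\}$ returns $t=w/(w+M-1)\le2/\sqrt M$. We have $(M-1)(t+\dots+t^{16})=w(1-t^{16})$. Its eighth power differs from $e^z$ by at most $8M^4t^{16}=O(M^{-4})$.

(b) By polarization, a rational polynomial is a constant plus a rational combination of powers of rational linear forms. It suffices to compute such powers $t^\nu$ in parallel. Solve a Vandermonde system for rationals $c_0,\dots,c_{4\nu}$ with $\sum_lc_ll^m/m!=\mathbf 1\{m=\nu\}$ for $0\le m\le4\nu$. With $\delta=e^{-\ell_M/\nu}\asymp M^{-1/\nu}$, Taylor's theorem gives
$$e^{\ell_M}\sum_lc_le^{l\delta t}=t^\nu+O(\delta^{3\nu+1})=t^\nu+O(M^{-3}).$$
Use (a) to compute $\delta$ and $e^{\ell_M}$, and then each $e^{l\delta t}$. Since $e^{\ell_M}\le eM$, this adds an error of $O(M^{-3})$.

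(c) Averaging $\mathbf 1\{i=1\}$ gives $1/M$, and hence the grid $u_i=2i/M-1$. Use the logit $-M^3(A-\Delta u_i)^2$, dropping its constant term, and the value $u_i$. Let $t=A/\Delta$, and let $\bar t$ be its projection onto $[u_1,u_M]$. Every grid point has $(u_i-t)^2\ge(u_i-\bar t)^2+(\bar t-t)^2$, and some grid point has $(u_i-t)^2\le M^{-2}+(\bar t-t)^2$. So the points with $|u_i-\bar t|\ge2/M$ have total weight at most $Me^{-3\Delta^2M}$. Finally, $|\bar t-\mathrm{clip}(t)|\le2/M$. ∎

### C.2 Local polynomials

Let $\psi(z)=(z^a)_{|a|\le p}$, let $e_0$ select its constant entry, and let $\rho$ be the design density, extended by zero. For a query $x$ and $h\le1/2$, put $z_i=(x_i-x)/h$ and
$$G=\frac1{Mh^d}\sum_{i\le M}e^{-\|z_i\|^2}\psi(z_i)\psi(z_i)^\top,\qquad b=\frac1{Mh^d}\sum_{i\le M}e^{-\|z_i\|^2}\psi(z_i)y_i .$$
Their means $\bar G,\bar b$ are uniformly bounded. Moreover $\bar G\succeq\lambda I$ for a constant $\lambda>0$. This is because $\rho(x+hz)\ge1/R$ on one of the $2^d$ unit cubes with a corner at $z=0$, and the monomials are linearly independent on each of them. Define
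$$\bar f_h(x)=\mathrm{clip}\big(e_0^\top\bar G^{-1}\bar b\big),\qquad\eta_h=(Mh^d)^{-1/2}.$$

**Lemma C.2 (Bias).** $\|\bar f_h-f_P\|_q\le Ch^s$.

*Proof.* We have $e_0^\top\bar G^{-1}\bar b=A_hf_P(x)$, where
$$A_hg(x)=\int W(x,z)g(x+hz)\,dz,\qquad W(x,z)=e_0^\top\bar G^{-1}\psi(z)e^{-\|z\|^2}\rho(x+hz).$$
The operator $A_h$ reproduces polynomials of degree at most $p$, and $|W(x,z)|\le Ce^{-\|z\|^2/2}$. Minkowski's inequality gives $\|A_hg\|_q\le C\|g\|_q$. For $g\in C^{p+1}$, Taylor's formula on the convex cube gives
$$|A_hg(x)-g(x)|\le Ch^{p+1}\sum_{|a|=p+1}\int\!\!\int_0^1e^{-\|z\|^2/2}\|z\|^{p+1}|\partial^ag(x+thz)|\,dt\,dz,$$
with derivatives extended by zero. Hence $\|A_hg-g\|_q\le Ch^{p+1}\sum_{|a|=p+1}\|\partial^ag\|_q$. Apply these two bounds to $f_P-g$ and $g$, with $g$ from (3). Clipping can only reduce the error. ∎

**Lemma C.3 (Computation and fluctuation).** Let $k=\lfloor\ln M/(2s+d)\rfloor$, and let a query token hold an integer $m\in[k,2k]$. Put $h=e^{-m}$. In an absolute number of steps, with lookups of dimension at most $d+2$, it computes $\widetilde f_h(x)\in[-1,1]$ such that, for every $\nu\ge2$ and every $x$,
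$$\mathbb E\,|\widetilde f_h(x)-\bar f_h(x)|^\nu\le C_\nu\eta_h^\nu .$$

*Proof.* We have $h^{-2}\le M^4$ and $h^{-2p}\le e^{4ks}\le M^2$. So Lemma C.1(a) computes $h^{-2}$ and all $h^{-l}$ with $l\le2p$. By Lemma C.1(b), every token computes the monomials $x_i^a$ and $x_i^ay_i$ with $|a|\le2p$.

Lookups with logit $h^{-2}(2\langle x,x_i\rangle-\|x_i\|^2)$ average these monomials with weights proportional to $e^{-\|z_i\|^2}$, with error $O(M^{-3})$. Expand $(x_i-x)^a$ by the binomial formula and multiply by $h^{-|a|}$. This gives every entry of $G/G_{00}$ and $b/G_{00}$ with error $O(1/M)$.

By Cramer's rule, $e_0^\top G^{-1}b=A/\Delta$, where $A$ and $\Delta=\det(G/G_{00})$ are fixed polynomials in these entries. Compute them by Lemma C.1(b), and let $\widetilde f_h(x)$ be the output of Lemma C.1(c).

Suppose $\|G-\bar G\|\le\lambda/2$. Then the eigenvalues of $G/G_{00}$ lie between positive constants, and $b/G_{00}$ is bounded by Cauchy–Schwarz. So $\widetilde f_h(x)=\mathrm{clip}(e_0^\top G^{-1}b)+O(1/M)$, and
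$$|\widetilde f_h(x)-\bar f_h(x)|\le C\big(\|G-\bar G\|+\|b-\bar b\|+1/M\big).$$
After enlarging $C$, this also holds when $\|G-\bar G\|>\lambda/2$, because the left side is at most $2$.

If $\eta_h>1$, the claim is trivial. Otherwise, each entry of $G-\bar G$ and $b-\bar b$ is a sum of independent centered variables $X_i$ with $|X_i|\le C\eta_h^2$ and $\sum_i\mathbb EX_i^2\le C\eta_h^2$. Rosenthal's inequality [24] states that
$$\mathbb E\Big|\sum_iX_i\Big|^\nu\le C_\nu\Big[\Big(\sum_i\mathbb EX_i^2\Big)^{\nu/2}+\sum_i\mathbb E|X_i|^\nu\Big].$$
The right side is $O(\eta_h^\nu+\eta_h^{2\nu-2})=O(\eta_h^\nu)$, and $1/M\le\eta_h$. ∎

### C.3 Proof of Proposition 8

We may assume $q\le2$, since $\mathcal P(s,q,R)\subseteq\mathcal P(s,2,R)$ for $q>2$. The assumption on $s$ lets us choose a rational $\beta\in(d/2,d]$ with $\beta(2-q)<sq$. Put
$$h_j=e^{-(k+j)},\qquad\tau_j=\exp\Big(\frac{dk-\ell_M}2+\beta j\Big),\qquad\mathrm{soft}_\tau(z)=\sigma(z-\tau)-\sigma(-z-\tau).$$
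The estimator is
$$\widehat f=\widetilde f_{h_0}+\sum_{j=1}^k\mathrm{soft}_{\tau_j}\big(\widetilde f_{h_j}-\widetilde f_{h_{j-1}}\big).$$

**Implementation.** Query token $j$ computes $\widetilde f_{h_0}$, $\widetilde f_{h_{j-1}}$ and $\widetilde f_{h_j}$ by Lemma C.3. It computes $\tau_j$ by Lemma C.1(a), as the exponent is at most $\frac32\ln M$. An average over the query tokens, multiplied by $k$, gives the sum. By Lemma A.2, some $T\in\mathcal T(d,L_0,d+2)$ outputs $\mathrm{clip}(\widehat f)+O(1/M)$, with $L_0$ absolute.

**Risk.** Let $\varepsilon=M^{-s/(2s+d)}$. Then
$$h_j^s\asymp\varepsilon e^{-sj},\qquad\eta_{h_j}\asymp\varepsilon e^{dj/2},\qquad\tau_j\asymp\varepsilon e^{\beta j}.$$
Write $\Delta_j=\bar f_{h_j}-\bar f_{h_{j-1}}$ and $\zeta_j=\widetilde f_{h_j}-\widetilde f_{h_{j-1}}-\Delta_j$. For all real $\Delta$ and $\zeta$,
$$|\mathrm{soft}_\tau(\Delta+\zeta)-\Delta|\le\min\{|\Delta|,2\tau\}+(|\zeta|-\tau)_+ .$$
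Indeed, if $|\zeta|\le\tau$, the thresholded value lies between $0$ and $\Delta$ and within $2\tau$ of $\Delta$. The general case follows because $\mathrm{soft}_\tau$ is $1$-Lipschitz. Telescoping gives
$$|\widehat f-f_P|\le|\widetilde f_{h_0}-\bar f_{h_0}|+|\bar f_{h_k}-f_P|+\sum_{j=1}^k\min\{|\Delta_j|,2\tau_j\}+\sum_{j=1}^k(|\zeta_j|-\tau_j)_+ .$$

We bound each term in the norm $(\mathbb E\int(\cdot)^2dx)^{1/2}$. The first is $O(\varepsilon)$ by Lemma C.3. For the second, boundedness, Lemma C.2 and $h_k=h_0^2$ give
$$\|\bar f_{h_k}-f_P\|_2^2\le2^{2-q}\|\bar f_{h_k}-f_P\|_q^q\le Ch_0^{2sq}\le C\varepsilon^2 .$$
For the third, Lemma C.2 gives
$$\big\|\min\{|\Delta_j|,2\tau_j\}\big\|_2^2\le\|\Delta_j\|_q^q\,(2\tau_j)^{2-q}\le C\varepsilon^2e^{-j(sq-\beta(2-q))}.$$
For the fourth, choose $\nu>2$ with $\nu(\beta-d/2)>2\beta$. Lemma C.3 gives, at every $x$,
$$\mathbb E(|\zeta_j|-\tau_j)_+^2\le\tau_j^{2-\nu}\,\mathbb E|\zeta_j|^\nu\le C\varepsilon^2e^{-j(\nu(\beta-d/2)-2\beta)}.$$
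The square roots of the last two bounds are geometrically summable. Hence $\mathbb E\|\widehat f-f_P\|_2^2=O(\varepsilon^2)$. Since $\rho\le R$ and clipping only helps, the proposition follows. ∎

### C.4 Proof of Theorem 10

By Lemma A.1, moving each covariate by at most $\delta$ in maximum norm changes the prediction by at most $\Lambda\delta$, where $\Lambda=B^{C^L}$. Put $m=\lceil\Lambda\rceil$ and $a=(2\pi)^{-(p+1)}m^{-s}$.

Let $x$ be uniform and $y\in\{-1,1\}$. Under $P_0$ the regression function is $0$. Under $P_1$ it is $f(x)=a\sin(2\pi mx^{(1)})$, where $x^{(1)}$ is the first coordinate. Both distributions lie in $\mathcal P(s,q,R)$. For $P_1$, take $g=0$ in (3) when $h\ge1/m$, and $g=f$ otherwise.

The label is uniform under both laws. Under $P_1$, given $y$, the coordinate $x^{(1)}$ has distribution function
$$F_y(t)=t+ya\,\frac{1-\cos2\pi mt}{2\pi m}.$$
Replacing each $x_i^{(1)}$ by $F_{y_i}(x_i^{(1)})$ turns a sample from $P_1$ into a sample from $P_0$. It keeps the labels and moves each covariate by at most $a/(\pi m)$. The two predictions at any common query therefore differ by at most $a/\pi$. Since $\|f\|_2=a/\sqrt2$, the triangle inequality gives
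$$\sqrt{R_N(T;P_0)}+\sqrt{R_N(T;P_1)}\ge a\Big(\frac1{\sqrt2}-\frac1\pi\Big)\ge\frac a3 .$$
One of the two risks is at least $a^2/36\ge c(s)\Lambda^{-2s}$. ∎

## D Proof of Theorem 11

The class $\Theta$ has a fixed number of bounded parameters. By Lemma A.1, its predictions are $\mathrm{poly}(N)$-Lipschitz in them. So it has a $(1/n)$-net in supremum norm of log-cardinality $O(\log(Nn))$.

For $T\in\Theta$, let $\mu(T)=\mathbb E_{P\sim\pi}R_N(T;P)$. Apply Lemma A.3 across the $n$ prompts, with $g$ the prediction of $T$ and $f=f_P(x_{N+1})$, and write $\widehat\mu(T)$ for the empirical mean there. A union bound and integration show that the largest deviation over the net has expectation $O(\log(Nn)/n)$. Passing from any $T$ to the net changes $\mu$ and $\widehat\mu$ by at most $4/n$. Since $\widehat\mu(\widehat T)\le\widehat\mu(U_*)$ and $\mathbb E\widehat\mu(U_*)=\mu(U_*)$, we obtain
$$\mathbb E\,\mu(\widehat T)\le2\mu(U_*)+O\big(\log(Nn)/n\big).$$
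Theorem 9 bounds $\mu(U_*)$. ∎
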